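# THE PRICE OF KEEPING THE NOMINAL FEEDBACK UNDER INTERVAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barb, Ben-Tal, and Nemirovski estimate the largest uncertainty level at which a common quadratic certificate guarantees nearly optimal performance of the nominally optimal feedback. We determine how far this level can be raised by redesigning the feedback. Consider regular linear-quadratic problems with $n$ states, box uncertainty with rank-one basic perturbations in the state matrix only, and cost at most $1+\delta$ times the nominal optimum. Up to a factor depending only on $\delta$, the largest possible gain is $n(\sqrt\delta+\sqrt{1+\delta})^{2n}$. The lower bound needs one input and one uncertain entry, and it comes from actual instability under the nominal feedback. Reoptimizing the feedback for a certificate of the nominal one gains only a polynomial factor. We also show that joint design of the feedback and its certificate is tractable for indefinite supplies, within the factor $\pi/2$. This holds for rank-one basic perturbations when the output matrices are certain or the supply has no term quadratic in the output.

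**Key words.** dissipative systems, interval uncertainty, guaranteed cost control, linear-quadratic regulator, matrix cube theorem, balanced truncation

**AMS subject classifications.** 93D09, 49N10, 93B52, 90C22

## 1. Introduction and motivation

A feedback that is optimal for a nominal model need not be the best choice for an uncertain one. Barb, Ben-Tal, and Nemirovski [1] studied this situation for two tasks: extracting nearly all the available storage of a dissipative system, and reaching a given state with nearly the least supply. The second task includes linear-quadratic (LQ) control.

Their performance condition is nonlinear in the feedback $F$ and its certificate $H$. They therefore freeze one of the two. The suggested procedure is to certify the nominally optimal feedback and then reoptimize $F$ for the certificate just found. Only for a positive semidefinite supply do they optimize both together, and in their experiment the resulting feedback is close to the nominal one. The tightness guarantees of [1] compare each relaxation with the problem it relaxes, so they leave the following question open:

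(?) *By what factor can the certified uncertainty level be raised if the nominal feedback is replaced with another one that meets the same performance requirement?*

The requirement forces the competitor to be nearly optimal from every initial state, so one might expect a modest factor. In fact the factor is exponential in the number of states, and its order can be found exactly. Let $1+\delta$ be the permitted ratio of the cost to the nominal optimum, and put

$$
\gamma=(\sqrt\delta+\sqrt{1+\delta})^2,\qquad \sigma=\sqrt{\frac{\delta}{1+\delta}}.
$$

Let $\Lambda_n(\delta)$ be the supremum of the factor in (?) over regular LQ problems (section 3.2) with $n$ states and rank-one basic perturbations in the state matrix only. Our main result is that, for $n\ge2$,

$$
4\sigma^3(n-1)\gamma^{n-1}\ \le\ \Lambda_n(\delta)\ \le\ 10(1+2n\sqrt\delta)\,\gamma^n. \tag{1}
$$

The upper bound does not depend on the numbers of inputs and uncertain parameters, or on the conditioning of the data. For $\delta=0.1$, the value used in the experiments of [1], we have $\gamma=1.863\ldots$. The lower bound then exceeds $260$ for $n=10$ and $2.8\cdot10^5$ for $n=20$. In the same class of problems, the reoptimization step of [1] gains at most $O(n^3)$ for fixed $\delta$.

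These results make joint design desirable. For indefinite supplies, the authors of [1] saw no efficient way to carry it out. We show that two successive systems of linear matrix inequalities (LMIs) do so within the factor $\pi/2$. This covers rank-one basic perturbations in both cases for which [1, Proposition 4.3] gives a guarantee with the feedback frozen.

Design with a common quadratic cost bound goes back to [4]; see also [11]. Soroka and Shaked [12] showed that an LQ regulator can have arbitrarily small tolerance to parameter errors. That is an absolute statement, whereas (?) is a comparison with the best nearly optimal feedback. Other comparisons between nominal and robust designs, for small estimation errors [10] and for adversarial additive disturbances [9], have constants that depend on the plant. We know of no earlier bound of either kind in (1). The upper bound uses the relative error estimate for balanced truncation from [7] and [14, Chapter 7]. The joint design uses Willems' device [13] of making an indefinite cost nonnegative by means of a storage function; see [8] for a recent use without uncertainty.

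Section 2 collects the known facts we need, and section 3 states the design problems. Section 4 proves (1). Section 5 treats indefinite supplies. Section 6 gives three small examples that mark the limits of the results.

## 2. Quadratic certificates

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2[0,\infty)$ norm of a signal or the spectral norm of a matrix. For a Hurwitz matrix $A$, the quantity

$$
\|(A,B,C)\|_\infty=\sup_{\omega\in\mathbf R}\|C(i\omega I-A)^{-1}B\|
$$

is the $L_2$ gain of the corresponding system. We use three facts.

**F.1** (matrix cube theorem [2]; see [1, Proposition 4.1 and Lemma 4.6]). Let $\rho>0$, let $\Phi$ be a quadratic form, and let $\alpha_\ell$ and $\beta_\ell\neq0$ be finitely many linear forms. Suppose that $\Phi+2\sum_\ell\theta_\ell\alpha_\ell\beta_\ell\ge0$ whenever $\|\theta\|_\infty\le\pi\rho/2$. Then there are $t_\ell\ge0$ with

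$$
\Phi\ \ge\ \rho\sum_\ell\big(\alpha_\ell^2/t_\ell+t_\ell\beta_\ell^2\big). \tag{2}
$$

Here $t_\ell=0$ is allowed only if $\alpha_\ell=0$, and then the $\ell$th term is zero. Conversely, (2) implies nonnegativity for $\|\theta\|_\infty\le\rho$.

If the perturbed forms are all positive definite, then (2) can be made strict with all $t_\ell>0$, even if some $\beta_\ell$ vanish. Indeed, one can first subtract a small positive definite form from $\Phi$ and use it to absorb the degenerate terms.

**F.2** (Enns [5], Glover [6]). Let $A$ be an $n\times n$ Hurwitz matrix, and let $P,K\succeq0$ satisfy

$$
AP+PA^T+BB^T\preceq0,\qquad A^TK+KA+C^TC\preceq0.
$$

Then $\|(A,B,C)\|_\infty\le2n\sqrt{\lambda_{\max}(PK)}$. This is the bound by twice the sum of the Hankel singular values, since $P$ and $K$ dominate the Gramians. For $P\succ0$, the first matrix inequality says that $2z^TP^{-1}(Az+Bx)\le|x|^2$ for all $z,x$.

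**F.3** (cf. [13]). Let $A$ be Hurwitz, $q$ a quadratic form, $X$ a symmetric matrix, and $c>0$. Suppose that all trajectories of $\dot z=Az+Mw$, $z(0)=\zeta$, $w\in L_2$, satisfy

$$
\int_0^\infty q(z,w)\,dt\le\zeta^TX\zeta-c(|\zeta|^2+\|w\|^2).
$$

Then there is $H\preceq X$ such that $q(z,w)+2z^TH(Az+Mw)<0$ whenever $z\ne0$.

To see this, add $\eta|z|^2$ to $q$, with $\eta>0$ so small that the hypothesis survives with $c/2$. The integral is a quadratic functional of $(\zeta,w)$, uniformly concave in $w$. Its supremum over $w$ is therefore a quadratic form $\zeta^TH\zeta$ with $H\preceq X$. Differentiating the dynamic programming inequality gives $q+\eta|z|^2+2z^TH(Az+Mw)\le0$.

## 3. Design under uncertainty

Consider the systems $\dot z=A_\theta z+B_\theta u$, $y=C_\theta z+D_\theta u$ with $z\in\mathbf R^n$ and

$$
\begin{bmatrix}A_\theta&B_\theta\\C_\theta&D_\theta\end{bmatrix}
=\begin{bmatrix}A&B\\C&D\end{bmatrix}
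+\sum_\ell\theta_\ell\begin{bmatrix}p_\ell\\p'_\ell\end{bmatrix}q_\ell^T,
\qquad\|\theta\|_\infty\le\rho.
$$

The basic perturbations have rank one. This covers interval uncertainty, as well as the physical uncertainty in the electrical and mechanical examples of [1]. Let $S_\theta(z,u)$ be the supply $y^TQy+2y^TLu+u^TRu$ expressed through $(z,u)$. For symmetric $X$, put

$$
\mathbb D_\theta[X](z,u)=S_\theta(z,u)-2z^TX(A_\theta z+B_\theta u).
$$

The subscript is dropped when $\theta=0$. As in [1], the nominal system is controllable and dissipative. The matrices of its available storage and required supply are $Z_{av}$ and $Z_{req}$.

### 3.1. The design problems

For extracting storage, let $s=1$ and $\bar H=(1-\epsilon)Z_{av}$, where $0<\epsilon<1$. For providing supply, let $s=-1$ and $\bar H=(1+\delta)Z_{req}$, where $\delta>0$. The conditions of [1, Propositions 3.2 and 3.3] at level $\rho$ are

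$$
\begin{aligned}
&\text{(a)}\quad G\succeq0,\quad \mathbb D_\theta[G](z,u)\ge0&&\forall (z,u),\ \|\theta\|_\infty\le\rho,\\
&\text{(b)}\quad \mathbb D_\theta[H](z,Fz)<0&&\forall z\ne0,\ \|\theta\|_\infty\le\rho,\\
&\text{(c)}\quad s\bar H\preceq sH\prec sG.
\end{aligned}\tag{3}
$$

They guarantee that the feedback $u=Fz$ extracts at least $\zeta^T\bar H\zeta$ from a state $\zeta$ (if $s=1$), or reaches $\zeta$ with supply at most $\zeta^T\bar H\zeta$ (if $s=-1$). The guarantee holds even when $\theta$ varies in time.

We compare three suprema of the levels at which (3) is solvable:

- $\rho_{\rm nom}$, where $F$ is the nominally optimal feedback (Problems 2A and 3A of [1]);
- $\rho(H)$, where $H$ is given and $F,G$ are free (Problems 2B and 3B);
- $\rho_{\rm joint}$, where $F,G,H$ are all free.

### 3.2. The linear-quadratic case

Let $s=-1$ and let the supply be positive semidefinite. Then one may take $G=0$, and $\rho_{\rm joint}$ is the optimal value of Problem 3C of [1]. Whenever we discuss this case we reverse time, which changes the signs of $A_\theta$ and $B_\theta$. Conditions (3) become

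$$
0\prec H\preceq(1+\delta)Z,\qquad S_\theta(z,Fz)+2z^TH(A_\theta+B_\theta F)z<0\quad\forall z\neq0,\ \|\theta\|_\infty\le\rho, \tag{4}
$$

where $Z=Z_{req}$.

We call the problem *regular* if $S(0,u)>0$ for $u\neq0$, $Z\succ0$, and the nominally optimal feedback $F_*$ makes $A_*=A+BF_*$ Hurwitz. After scaling the input so that $S(0,u)=|u|^2$, the Riccati equation reads

$$
S(z,F_*z+v)+2z^TZ(A_*z+Bv)=|v|^2. \tag{5}
$$

The quantity $\Lambda_n(\delta)$ in (1) is the supremum of $\rho_{\rm joint}/\rho_{\rm nom}$ over regular problems with $n$ states in which only the state matrix is uncertain: $A_\theta=A+\sum_\ell\theta_\ell p_\ell q_\ell^T$ with nonzero $p_\ell,q_\ell\in\mathbf R^n$.

## 4. The price of the nominal feedback

All problems in this section are regular LQ problems with only $A$ uncertain. Note that $\gamma$ is the larger root of each of the equivalent equations

$$
(\gamma-1)^2=4\delta\gamma,\qquad(\gamma+1)^2=4(1+\delta)\gamma, \tag{6}
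$$

so that $\sigma=(\gamma-1)/(\gamma+1)$. We put $g=1+2n\sqrt\delta$.

### 4.1. A multiplicative bound

The following lemma is a version of the relative error bound for balanced truncation [7], [14, Chapter 7], with all states truncated. We include a proof because we need it with inequalities in place of the Gramian equations.

**LEMMA 4.1.** *Let $A$ and $\widehat A=A+BE$ be $n\times n$ Hurwitz matrices. Let $P,K\succeq0$ satisfy $\lambda_{\max}(PK)\le\delta$ and*

$$
AP+PA^T+BB^T\preceq0,\qquad \widehat A^TK+K\widehat A+E^TE\preceq0. \tag{7}
$$

*Then $\|I-E(i\omega I-A)^{-1}B\|\le\gamma^n$ for every real $\omega$.*

*Proof.* Add to $P$ and $K$ small multiples of strict Lyapunov matrices. By continuity of $\gamma$ in $\delta$, we may thus assume that $P,K\succ0$ and that (7) is strict. Choose coordinates in which $P=K=\operatorname{Diag}(\mu_1,\dots,\mu_n)$, so that $\mu_k^2\le\delta$. The truncations $A_k,\widehat A_k,B_k,E_k$ to the first $k$ states inherit (7) strictly. In particular, $A_k$ and $\widehat A_k$ are Hurwitz.

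Fix $\omega$ and a complex vector $x$, and let $y=x-E(i\omega I-A)^{-1}Bx$. Define

$$
z^k=(i\omega I-\widehat A_k)^{-1}B_ky,\qquad x^k=y+E_kz^k.
$$

Then $x^0=y$, $x^n=x$, and $(i\omega I-A_k)z^k=B_kx^k$. It suffices to prove that $|x^{k-1}|\le\gamma|x^k|$.

Let $\hat z=(z^{k-1},0)\in\mathbf C^k$, and let $c$ be the last entry of $z^k$. For some scalar $f$,

$$
(i\omega I-\widehat A_k)\hat z=B_ky+fe_k,\qquad (i\omega I-A_k)\hat z=B_kx^{k-1}+fe_k.
$$

Evaluating the truncated second inequality of (7) at $z^k-\hat z$ gives

$$
|x^k-x^{k-1}|^2\le-2\mu_k\operatorname{Re}(\bar cf).
$$

Now write the truncated first inequality as in the last sentence of F.2. Evaluate it at the state $az^k+b\hat z$ and the input $ax^k+bx^{k-1}$, where $a,b>0$. This gives

$$
-2ab\,\mu_k^{-1}\operatorname{Re}(\bar cf)\le(a|x^k|+b|x^{k-1}|)^2.
$$

Combining the two and taking the infimum over $a,b$, we get

$$
(|x^k|-|x^{k-1}|)^2\le4\delta\,|x^k|\,|x^{k-1}|.
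$$

By (6), $|x^{k-1}|\le\gamma|x^k|$. □

### 4.2. The upper bounds

**PROPOSITION 4.2.** *Consider a regular LQ problem with $n$ states and rank-one basic perturbations in $A$ only.*

(i) *One has $\rho_{\rm joint}\le10\,g\,\gamma^n\rho_{\rm nom}$.*

(ii) *If $(F_*,H)$ satisfies (4) at some level $\rho\ge0$, then $\rho(H)\le10\,g\,(1+8n^2\delta)\,\rho_{\rm nom}$.*

*Proof.* Let $(F,H)$ satisfy (4) at level $\pi\rho/2>0$. Put

$$
E=F-F_*,\qquad A_F=A+BF,\qquad K=H-Z.
$$

The matrix $A_F$ is Hurwitz by (4). We convert the certificate for $F$ into one for $F_*$.

*Step 1: multipliers.* Apply F.1 to (4). Let $M$ have the columns $\sqrt{\rho/t_\ell}\,p_\ell$ and let $N$ have the rows $\sqrt{\rho t_\ell}\,q_\ell^T$. Then $A_\theta-A=M\operatorname{Diag}(\theta/\rho)N$. Since $2z^THMw\le|M^THz|^2+|w|^2$, we have

$$
S(z,Fz)+|Nz|^2+2z^TH(A_Fz+Mw)\le|w|^2\qquad\forall z,w. \tag{8}
$$

Setting $w=0$ and using (5) with $v=Ez$ gives

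$$
|Ez|^2+|Nz|^2+2z^TKA_Fz\le0. \tag{9}
$$

Thus $0\preceq K\preceq\delta Z\preceq\delta H$.

Let $\chi\ge1$ be any upper bound on $\|(A_*,B,N)\|_\infty$. In Steps 2–4 we prove that

$$
\pi\rho/2\le10\,g\chi\,\rho_{\rm nom}. \tag{10}
$$

*Step 2: the uncertainty channel.* Given $\zeta$ and $w\in L_2$, let

$$
\dot z_F=A_Fz_F+Mw,\qquad\dot z_*=A_*z_*+Mw,\qquad z_F(0)=z_*(0)=\zeta.
$$

Put $v=Ez_F$ and $|\zeta|_Z^2=\zeta^TZ\zeta$. By (8) and (9), F.2 applies to $(A_F,M,[E;N])$ with $P=H^{-1}$. The free response is bounded by integrating (9). Hence

$$
(\|v\|^2+\|Nz_F\|^2)^{1/2}\le\sqrt\delta\,|\zeta|_Z+(g-1)\|w\|. \tag{11}
$$

The difference $z_F-z_*$ is the response of $(A_*,B)$ to $v$ from the zero state. Therefore $\|Nz_*\|\le\|Nz_F\|+\chi\|v\|$, and (11) yields

$$
\|Nz_*\|^2\le4\chi^2\big(\delta|\zeta|_Z^2+(g-1)^2\|w\|^2\big). \tag{12}
$$

*Step 3: the cost.* Write $S(z,F_*z+v)=|y|^2$ with $y$ linear in $(z,v)$. For the system $\dot z=A_*z+Bv+Mw$, split this output into its responses $y_\zeta,y_v,y_w$ to the initial state and to the two inputs. Integrating (5) gives

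$$
\|y_\zeta+y_v\|^2=|\zeta|_Z^2+\|v\|^2
$$

for every $\zeta$ and every $v\in L_2$. So $\|y_\zeta\|=|\zeta|_Z$, $\|y_v\|=\|v\|$, and $y_\zeta\perp y_v$. For $v=Ez_F$, integrating (8) gives

$$
\|y_\zeta+y_v+y_w\|^2\le(1+\delta)|\zeta|_Z^2+\|w\|^2. \tag{13}
$$

Taking $\zeta=0$ in (11) and (13) shows that $\|y_w\|\le g\|w\|$. For general $\zeta$, orthogonality shows that the left side of (13) is at least $\|y_\zeta+y_w\|^2-\|y_w\|^2$. Thus

$$
\|y_\zeta+y_w\|^2\le(1+\delta)|\zeta|_Z^2+(1+g^2)\|w\|^2.
$$

Apply this to $2w$ and use convexity:

$$
\|y_\zeta+y_w\|^2\le\tfrac12\|y_\zeta\|^2+\tfrac12\|y_\zeta+2y_w\|^2\le(1+\tfrac\delta2)|\zeta|_Z^2+2(1+g^2)\|w\|^2. \tag{14}
$$

The left side of (14) is the cost along $z_*$.

*Step 4: the new certificate.* Let

$$
q(z,w)=S(z,F_*z)+\frac{|Nz|^2}{10\chi^2}-4g^2|w|^2.
$$

By (12) and (14),

$$
\int_0^\infty q(z_*,w)\,dt\le(1+0.9\delta)|\zeta|_Z^2-(g-1)(1.6g+2.4)\|w\|^2.
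$$

By F.3, there is $H'\preceq(1+\delta)Z$ with $q(z,w)+2z^TH'(A_*z+Mw)<0$ for $z\neq0$. Taking $w=0$ shows that $H'\succ0$. Taking $w=\operatorname{Diag}(\theta/\rho)Nz$ shows that $(F_*,H')$ satisfies (4) at level $\rho/(2\sqrt{10}\,g\chi)$. Since $\pi\sqrt{10}<10$, this proves (10).

*Step 5: proof of* (i). Since $S\ge0$, (5) implies

$$
A_*Z^{-1}+Z^{-1}A_*^T+BB^T\preceq0. \tag{15}
$$

Apply Lemma 4.1 to $A_*$, the input matrix $[B,0]$, and the feedback $[E;N]$, with $P=Z^{-1}$. Its hypotheses hold by (9) and (15). The matrix $-N(i\omega I-A_*)^{-1}B$ is a block of the matrix that the lemma bounds. So we may take $\chi=\gamma^n$ in (10).

*Step 6: proof of* (ii). Now $H$ also certifies $F_*$, so (5) gives $A_*^TK+KA_*\preceq0$. Let $\nu=\|(A_*,B,B^TK)\|_\infty$. We claim that $\nu\le8n^2\delta$, and may assume that $\nu>0$.

Along $\dot z=A_*z+Bx$ one has $\frac d{dt}z^TKz\le2x^TB^TKz$. With $f(t)=B^TKe^{A_*t}\zeta$, integration gives

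$$
0\le\zeta^TK\zeta+2\langle f,x\rangle+2\nu\|x\|^2\qquad\forall x\in L_2.
$$

The choice $x=-f/(2\nu)$ yields $\|f\|^2\le2\nu\,\zeta^TK\zeta$. The observability Gramian of $(A_*,B^TK)$ is thus at most $2\nu\delta Z$. By (15) and F.2, $\nu\le2n\sqrt{2\nu\delta}$, which proves the claim.

Finally, (9) implies $N^TN\preceq-A_*^TK-KA_*+KBB^TK$. For a complex vector $x$ and $z=(i\omega I-A_*)^{-1}Bx$, this gives

$$
|Nz|^2\le2\operatorname{Re}(x^*B^TKz)+|B^TKz|^2\le(1+\nu)^2|x|^2.
$$

So we may take $\chi=1+8n^2\delta$ in (10). □

### 4.3. A matching example

The construction rests on a scalar observation. Stabilizing one unstable mode $r$ times faster than is optimal multiplies the control energy by $(1+r)^2/(4r)$. By (6), this is affordable for $1<r<\gamma$. If the modes have widely separated time scales, each can be accelerated within its own share of the cost, while the effects on the low-frequency gain multiply.

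**PROPOSITION 4.3.** *Let $n\ge2$, $\delta>0$, and*

$$
0<c<\sigma^2+4\sigma^3(n-1)\gamma^{n-1}.
$$

*There exist a regular LQ problem with $n$ states, one input, cost $u^2$, and one uncertain entry of $A$, and a level $\rho_0>0$, such that*

(a) *the feedback $F_*$ fails to stabilize the time-invariant instance $\theta=\rho_0$;*

(b) *$\rho_{\rm joint}>c\rho_0$.*

*In particular, $\rho_{\rm joint}>c\,\rho_{\rm nom}$.*

*Proof.* Fix $1<r<\gamma$ and $0<\kappa<\delta/2$. For $0<\tau<1/r$, let

$$
a_j=\tau^{j-1}\quad(1\le j\le n),\qquad b_1=1,\qquad b_j=ra_j\quad(j\ge2).
$$

All limits below are taken as $\tau\to0$.

*Step 1: the plant and the two feedbacks.* Let $A=\operatorname{Diag}(a)$, $B=-\mathbf 1$, and $S=u^2$, where $\mathbf 1$ is the all-ones vector. Define the Cauchy matrices

$$
\Gamma_a=\Big[\frac1{a_i+a_j}\Big],\qquad\Gamma_b=\Big[\frac1{b_i+b_j}\Big],\qquad W=\Big[\frac1{a_i+b_j}\Big].
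$$

All three are invertible, and the first two are positive definite. The vector $d(\xi)=(1/(a_i+\xi))_{i=1}^n$ satisfies

$$
Ad(\xi)+B=-\xi\,d(\xi).
$$

The columns of $\Gamma_a$ are the vectors $d(a_j)$, and those of $W$ are the vectors $d(b_j)$.

Since $A\Gamma_a+\Gamma_aA=BB^T$, the matrix $Z=\Gamma_a^{-1}$ solves the Riccati equation, with $F_*=\mathbf 1^T\Gamma_a^{-1}$. Moreover, $A_*d(a_j)=-a_jd(a_j)$. So this solution is stabilizing and the problem is regular.

The competing feedback is $F=\mathbf 1^TW^{-1}$. In the coordinates $x=W^{-1}z$, its closed loop is $\dot x=-\operatorname{Diag}(b)x$ with $u=\mathbf 1^Tx$. The single basic perturbation is $pq^T$, where

$$
p=W\Gamma_b^{-1}e_1,\qquad q^T=e_1^TW^{-1}.
$$

Put $h=q^Tp=(\Gamma_b^{-1})_{11}>0$. In a basis consisting of $p$ and a basis of $\ker q^T$, the perturbation is $h\,e_1e_1^T$. So in these coordinates only one entry of $A$ is uncertain.

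*Step 2: the level certified for $F$.* In the $x$-coordinates, take $H=\Gamma_b+\kappa e_1e_1^T$. The nominal optimal cost has the matrix $W^T\Gamma_a^{-1}W$.

Let $D_a=\operatorname{Diag}(\sqrt{2a_j})$ and $D_b=\operatorname{Diag}(\sqrt{2b_j})$. Then

$$
D_a\Gamma_aD_a\to I,\qquad D_b\Gamma_bD_b\to I,\qquad D_aWD_b\to\operatorname{Diag}\Big(1,\frac{2\sqrt r}{1+r},\dots,\frac{2\sqrt r}{1+r}\Big).
$$

Consequently $h\to2$, and

$$
D_bHD_b\to\operatorname{Diag}(1+2\kappa,1,\dots,1),
$$

$$
D_bW^T\Gamma_a^{-1}WD_b\to\operatorname{Diag}\Big(1,\frac{4r}{(1+r)^2},\dots,\frac{4r}{(1+r)^2}\Big).
$$

By (6) and the choice of $r$ and $\kappa$, we have $H\prec(1+\delta)W^T\Gamma_a^{-1}W$ for small $\tau$.

Next, $(\mathbf 1^Tx)^2=2x^T\Gamma_b\operatorname{Diag}(b)x$ and $H\Gamma_b^{-1}e_1=(1+\kappa h)e_1$. The quadratic form in (4) is therefore exactly

$$
(\mathbf 1^Tx)^2+2x^TH\big(-\operatorname{Diag}(b)+\theta\,\Gamma_b^{-1}e_1e_1^T\big)x=-2\big(\kappa-\theta(1+\kappa h)\big)x_1^2.
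$$

Let $\rho<\kappa/(1+\kappa h)$. Replacing $H$ with $H+\eta I$ adds $\eta$ times a form that is negative definite on $\{x_1=0\}$. For small $\eta>0$, the sum is negative definite at $\theta=\pm\rho$, hence for all $|\theta|\le\rho$. The upper bound on $H$ is preserved. Thus, for small $\tau$,

$$
\rho_{\rm joint}\ge\frac{\kappa}{1+\kappa h}\to\frac\kappa{1+2\kappa}. \tag{16}
$$

*Step 3: the level that destabilizes $F_*$.* Let $J=-q^TA_*^{-1}p$. Then

$$
\det(A_*+\theta pq^T)=(1-\theta J)\det A_*.
$$

So (a) holds with $\rho_0=1/J$, provided that $J>0$. We compute the limit of $J$.

Put

$$
\varphi(\xi)=q^Td(\xi),\qquad\psi(\xi)=\sum_j\frac{(\Gamma_b^{-1}e_1)_j}{\xi+b_j}.
$$

The $k$th entry of $p$ is $\psi(a_k)$. Both rational functions equal $1$ at $b_1=1$ and vanish at $b_2,\dots,b_n$ and at infinity. Therefore

$$
\varphi(\xi)=\frac{\varphi_0}{\xi+1}\prod_{i\ge2}\frac{\xi-b_i}{\xi+a_i},\qquad
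\psi(\xi)=\frac{\psi_0}{\xi+1}\prod_{i\ge2}\frac{\xi-b_i}{\xi+b_i},
$$

where $\varphi_0,\psi_0\to2$. Write $\sigma_r=(r-1)/(r+1)$. Taking limits factor by factor gives $(-1)^{j-1}\varphi(a_j)\to f_j$ and $(-1)^{j-1}\psi(a_j)\to m_j$, where

$$
f_1=m_1=1,\qquad f_j=(r-1)r^{j-2},\quad m_j=2\sigma_r\quad(j\ge2).
$$

Cauchy's inversion formula reads

$$
(\Gamma_a^{-1})_{jk}=\frac{4a_ja_k\pi_j\pi_k}{a_j+a_k},\qquad\pi_j=\prod_{i\ne j}\frac{a_j+a_i}{a_j-a_i}\to(-1)^{j-1}.
$$

Expanding $p$ in the eigenvectors $d(a_j)$ of $A_*$, we obtain

$$
J=\sum_{j,k}\frac{\varphi(a_j)}{a_j}(\Gamma_a^{-1})_{jk}\,\psi(a_k)
=4\sum_{j,k}\pi_j\varphi(a_j)\,\pi_k\psi(a_k)\,\frac{a_k}{a_j+a_k}.
$$

The last fraction tends to $1$, $\frac12$, or $0$ according as $k<j$, $k=j$, or $k>j$. Hence

$$
J\to2+4\sum_{j=2}^n(r-1)r^{j-2}\big(1+(2j-3)\sigma_r\big).
$$

The $j$th summand equals $2\sigma_r[(j-1)r^{j-1}-(j-2)r^{j-2}]$. The sum telescopes, so

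$$
J\to2+8(n-1)\sigma_rr^{n-1}. \tag{17}
$$

*Step 4: the ratio.* By (16) and (17),

$$
\liminf_{\tau\to0}\frac{\rho_{\rm joint}}{\rho_0}\ge\frac{\kappa}{1+2\kappa}\big(2+8(n-1)\sigma_rr^{n-1}\big).
$$

As $\kappa\uparrow\delta/2$ and $r\uparrow\gamma$, the right side tends to $\sigma^2+4\sigma^3(n-1)\gamma^{n-1}$. Choosing first $\kappa$ and $r$, and then $\tau$, gives (b). Finally, (4) implies that every instance is stable, so $\rho_{\rm nom}\le\rho_0$. □

Propositions 4.2(i) and 4.3 prove (1). By Proposition 4.2(ii), on the same systems the two-stage procedure of [1] misses $\rho_{\rm joint}$ by a factor of order at least $\gamma^n/n^2$ for fixed $\delta$. This holds whichever certificate the first stage returns, even if both stages are solved exactly.

## 5. Joint design for an indefinite supply

We return to the general system (3), in its original time direction. Assume that $Q=0$ or that $C,D$ are certain. Then

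$$
\mathbb D_\theta[X]=\mathbb D[X]+2\sum_\ell\theta_\ell\,\alpha_\ell[X]\,\beta_\ell,
$$

where

$$
\alpha_\ell[X](z,u)=(p'_\ell)^TLu-p_\ell^TXz,\qquad\beta_\ell(z,u)=q_\ell^T\begin{bmatrix}z\\u\end{bmatrix}.
$$

The key observation is that $G$, unlike $F$ or $H$, can be frozen at no loss. The standard change of variables for state feedback [3] can then be applied to $s(G-H)$. At a level $\rho>0$, proceed as follows.

**Stage I.** Find $G\succeq0$ and $t_\ell\ge0$ such that, with the convention of F.1,

$$
\Phi:=\mathbb D[G]-\rho\sum_\ell\big(\alpha_\ell[G]^2/t_\ell+t_\ell\beta_\ell^2\big)\ge0. \tag{18}
$$

By Schur complements, this is a system of LMIs, as in [1, section 4.6].

**Stage II.** Check that $\bar K=s(G-\bar H)\succ0$. Put $\hat\alpha_\ell=\alpha_\ell[G]/\sqrt{t_\ell}$, with $\hat\alpha_\ell=0$ if $t_\ell=0$. Find $U\succeq\bar K^{-1}$, $V$, and $\lambda_\ell>0$ with $t_\ell\lambda_\ell<1$ such that, for all $x\ne0$ and $\xi=(Ux,Vx)$,

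$$
\Phi(\xi)+2s\,x^T(AU+BV)x+\rho\sum_\ell\left[\lambda_\ell(p_\ell^Tx)^2+\frac{\big(\hat\alpha_\ell(\xi)+s\sqrt{t_\ell}\,\lambda_\ell\,p_\ell^Tx\big)^2}{1-t_\ell\lambda_\ell}+\frac{\beta_\ell(\xi)^2}{\lambda_\ell}\right]<0. \tag{19}
$$

The fixed form $\Phi$ is a sum of squares. So every term of (19) is either affine in $(U,V,\lambda)$ or the square of an affine expression divided by a positive affine scalar. By Schur complements, Stage II is also a system of LMIs of polynomial size.

**PROPOSITION 5.1.** *Let the basic perturbations have rank one, and let $Q=0$ or $C,D$ be certain.*

(i) *If both stages succeed at level $\rho$, then $G$, $H=G-sU^{-1}$, and $F=VU^{-1}$ satisfy (3) at level $\rho$.*

(ii) *If (3) is solvable at level $\pi\rho/2$, then Stage I is solvable at level $\rho$, and Stage II succeeds for every solution of Stage I.*

*Thus bisection in $\rho$ yields, to any prescribed accuracy, a design whose level is within the factor $\pi/2$ of $\rho_{\rm joint}$.*

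*Proof.* Fix a solution of Stage I and substitute

$$
H=G-sU^{-1},\qquad F=VU^{-1},\qquad z=Ux,\qquad \lambda_\ell=\frac1{t_\ell+t'_\ell}.
$$

The constraints on $\lambda_\ell$ mean that $t'_\ell>0$, and those on $\bar K$ and $U$ mean (3c). At $u=Fz$,

$$
\mathbb D[H]=\mathbb D[G]+2s\,x^T(AU+BV)x,\qquad\alpha_\ell[H]=\sqrt{t_\ell}\,\hat\alpha_\ell+s\,p_\ell^Tx.
$$

For $t\ge0$, $t'>0$, and $\lambda=1/(t+t')$, comparing coefficients gives the identity

$$
a^2+\frac{(\sqrt t\,a+e)^2}{t'}=\lambda e^2+\frac{(a+\sqrt t\,\lambda e)^2}{1-t\lambda}.
$$

Together with (18), it shows that (19) is exactly

$$
\Big(\mathbb D[H]+\rho\sum_\ell\big(\alpha_\ell[H]^2/t'_\ell+t'_\ell\beta_\ell^2\big)\Big)(z,Fz)<0\qquad\forall z\ne0. \tag{20}
$$

Since (18) implies (3a) and (20) implies (3b), we have proved (i).

For (ii), let $(F,G',H)$ solve (3) at level $\pi\rho/2$. By F.1 applied to $\mathbb D_\theta[G']$, Stage I is solvable. Let $(G,t)$ be any of its solutions. For both $X=G'$ and $X=G$,

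$$
2z^T[s(X-H)]\,[s(A+BF)]z=(\mathbb D[H]-\mathbb D[X])(z,Fz)<0\qquad\forall z\neq0.
$$

Since $s(G'-H)\succ0$, the case $X=G'$ shows that $s(A+BF)$ is Hurwitz. The case $X=G$ then shows that $s(G-H)\succ0$. So (3c) holds with $G$ in place of $G'$. The strict form of F.1, applied to (3b), provides $t'_\ell>0$ satisfying (20). Reversing the substitution gives a solution of Stage II. □

## 6. Illustrating examples

**EXAMPLE 1** (an uncertain input matrix). The restriction to uncertainty in $A$ cannot be dropped from Proposition 4.2. Take

$$
\dot z=z+u_1+(b+\theta)u_2,\qquad S=|u|^2,\qquad0<b^2<\delta.
$$

Here $Z=2/(1+b^2)$. The nominal feedback gives $\dot z=-(1+Zb\theta)z$, so $\rho_{\rm nom}$ is finite. The feedback $u=(-2z,0)$ satisfies (4) at every level with $H=(1+\delta)Z>2$. Thus $\rho_{\rm joint}=\infty$.

**EXAMPLE 2** (extracting energy from a passive system). Let the supply be $2y^Tu$. For small $\eta>0$, take

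$$
\dot z=-z+\eta u_1,\qquad y_1=c_1z+\tfrac12u_1,\qquad y_2=(c_2+\theta)z+\tfrac12u_2,
$$

where $c_1=\sqrt{2-\epsilon}$ and $c_2=\sqrt\epsilon$. Condition (3a) is

$$
2G\ge(c_1-\eta G)^2+(c_2+\rho)^2.
$$

In particular, $Z_{av}\to1$ as $\eta\to0$.

For the feedback $u=(-c_1z,0)$, condition (3b) is $2H(1+\eta c_1)<2-\epsilon$. It holds for $H=(1-\epsilon)Z_{av}$ when $\eta$ is small. Taking $G=c_1/\eta$ gives

$$
\rho_{\rm joint}\ge\sqrt{2c_1/\eta}-c_2.
$$

The nominally optimal feedback is $u=(\eta Z_{av}-c_1,-c_2)z$. For it, (3b) and (3c) force

$$
\rho c_2<\epsilon Z_{av}\big(1+\eta(c_1-\eta Z_{av})\big),
$$

so $\rho_{\rm nom}\le\sqrt\epsilon+o(1)$. For every $\epsilon\in(0,1)$, the design of Proposition 5.1 therefore beats the nominal feedback by an unbounded factor, already with one state.

**EXAMPLE 3** (certified and true levels). In [1, section 5.2], the authors ask how far $\rho_{\rm joint}$ is from the largest level at which some feedback actually achieves the required performance. In their experiment the ratio is below $1.2$. In general it is unbounded. For $T>1$, take

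$$
\dot z_1=z_1+\theta z_2+\sqrt2\,u_1,\qquad\dot z_2=Tz_2+\sqrt{2T}\,u_2,\qquad S=|u|^2.
$$

Then $Z=I$ and $A_*=-\operatorname{Diag}(1,T)$. Under $F_*$ and any measurable $\theta(t)$ with $|\theta(t)|\le\rho$,

$$
|z_1(t)|\le e^{-t}\Big(|\zeta_1|+\frac{\rho|\zeta_2|}{T-1}\Big).
$$

So the cost is at most $(1+\rho/(T-1))^2|\zeta|^2$, and the true level is at least $(T-1)(\sqrt{1+\delta}-1)$.

Now let $(F_*,H)$ satisfy (4) at level $\rho$, and put $K=H-I$. Then $0\preceq K\preceq\delta I$, and

$$
-(A_*K+KA_*)\succ\pm\rho\begin{bmatrix}0&H_{11}\\H_{11}&2H_{12}\end{bmatrix}.
$$

Comparing determinants gives $\rho^2H_{11}^2\le4TK_{11}K_{22}$, so $\rho_{\rm nom}\le2\delta\sqrt T$. By Proposition 4.2(i), $\rho_{\rm joint}=O(\sqrt T)$ for fixed $\delta$, while the true level grows at least linearly in $T$.

## 7. Conclusions

For regular LQ problems with rank-one basic perturbations in the state matrix, and for fixed $\delta$, redesign can raise the certified uncertainty level by a factor of order $n\gamma^n$ and by no more. One reoptimization of the feedback recovers only a polynomial part of this gain. Under the hypotheses of Proposition 5.1, joint design attains the best certified level within the factor $\pi/2$, whether or not the supply is semidefinite.

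The upper bound in (1) compares levels certified by a common quadratic form. By Example 3, it should not be read as a bound on true performance radii. The lower bound has no such limitation, since it compares guaranteed performance with actual instability. Our extremal systems have widely separated time constants, and we have not determined the largest gain when the ratio of the time constants is bounded.

## REFERENCES

[1] F. D. Barb, A. Ben-Tal, and A. Nemirovski, *Robust dissipativity of interval uncertain linear systems*, SIAM J. Control Optim., 41 (2003), pp. 1661–1695.

[2] A. Ben-Tal and A. Nemirovski, *On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty*, SIAM J. Optim., 12 (2002), pp. 811–833.

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, Philadelphia, 1994.

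[4] S. S. L. Chang and T. K. C. Peng, *Adaptive guaranteed cost control of systems with uncertain parameters*, IEEE Trans. Automat. Control, 17 (1972), pp. 474–483.

[5] D. F. Enns, *Model reduction with balanced realizations: An error bound and a frequency weighted generalization*, in Proc. 23rd IEEE Conference on Decision and Control, 1984, pp. 127–132.

[6] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

[7] M. Green, *A relative error bound for balanced stochastic truncation*, IEEE Trans. Automat. Control, 33 (1988), pp. 961–965.

[8] A. Hastir and T. Reis, *Optimal control of infinite-dimensional dissipative systems*, preprint, arXiv:2603.24507, 2026.

[9] B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni, *Performance-robustness tradeoffs in adversarially robust control and estimation*, preprint, arXiv:2305.16415, 2023.

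[10] H. Mania, S. Tu, and B. Recht, *Certainty equivalence is efficient for linear quadratic control*, in Advances in Neural Information Processing Systems 32, 2019.

[11] I. R. Petersen and D. C. McFarlane, *Optimal guaranteed cost control and filtering for uncertain linear systems*, IEEE Trans. Automat. Control, 39 (1994), pp. 1971–1977.

[12] E. Soroka and U. Shaked, *On the robustness of LQ regulators*, IEEE Trans. Automat. Control, 29 (1984), pp. 664–665.

[13] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.

[14] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, Upper Saddle River, NJ, 1996.
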